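# Set Similarity Lowers the Approximation Threshold of Hitting Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hitting Set with $m$ sets can be approximated within a factor of about $\ln m$, and in general no better. Bounded VC dimension has long been known to help, but the best possible ratio has remained open. We determine it for every VC dimension $d\ge 2$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, the approximation threshold is $(1-1/d)\ln m$, or $(d-1)\ln k$ in terms of the size $k$ of an optimal solution. The algorithm allows arbitrary costs. Its analysis uses a union bound for similar classifiers that was developed to study test set reuse. The matching hardness holds for unit costs. We deduce that the threshold is $\frac12\ln n$ for Set Cover with intersection one and for Dominating Set in graphs of girth at least five. We also show that Set Cover in VC dimension $d$ has optimal ratio $\Theta(2^d)\ln k$.

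## 1 Introduction

Assembling a test suite, choosing examples to teach a concept [11], and piercing geometric objects are all instances of Hitting Set: given $m$ sets, find a cheapest collection of points that meets each of them. For a test suite, the points are labeled examples, and each faulty model contributes the set of examples it gets wrong. The general problem is well understood. The greedy algorithm has ratio $1+\ln m$ [6], and improving the leading constant is NP-hard [8, 10, 21].

In such applications the sets often have small VC dimension $d$. Brönnimann and Goodrich [4] showed that the ratio $O(d\log(dk))$ is then achievable, where $k$ is the size of an optimal solution. A logarithmic factor is unavoidable already for $d=2$ [17]. To our knowledge, however, the correct coefficient of the logarithm was not known for any $d\ge2$, and no hardness result showed that the coefficient of $\ln k$ must grow with $d$.

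We settle this question using an idea of Mania, Miller, Schmidt, Hardt, and Recht [20]. They observed that a union bound over many classifiers is wasteful when the classifiers make similar mistakes. It is cheaper to ask that one representative behave well with some slack, and then to bound the chance that a similar model uses up the slack. The factor $\ln m$ for Hitting Set also comes from a union bound, and in bounded VC dimension a large family is forced to contain similar sets. We show that the resulting saving is, to first order, all that an efficient algorithm can obtain.

### 1.1 Our contributions

We prove an upper bound and a matching lower bound. On the algorithmic side, randomized rounding at a reduced rate, followed by the greedy algorithm, has ratio $(1-1/d+o(1))\ln m$ for arbitrary costs. On the complexity side, the constant $1-1/d$ cannot be improved unless $\mathsf{NP}\subseteq\mathsf{BPP}$. This holds even for unit costs and for sets that pairwise share fewer than $d$ points. Table 1 compares these results with earlier bounds.

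| Setting | Earlier ratio | Earlier hardness | Threshold (this paper) |
|---|---|---|---|
| Arbitrary costs, in terms of $m$ | $\ln m$ | $c\ln m$ | $(1-\frac1d)\ln m$ |
| Unit costs, in terms of $m$ | $(1-\frac1{d+1})\ln m$ | $c\ln m$ | $(1-\frac1d)\ln m$ |
| In terms of $k$ | $d\ln k$ | $c\ln k$ | $(d-1)\ln k$ |

**Table 1.** Leading terms for fixed VC dimension $d\ge2$. Here $c>0$ is an absolute constant.

### 1.2 Related work

Brönnimann and Goodrich [4] and Even, Rawitz, and Shahar [9] reduced Hitting Set to the construction of $\varepsilon$-nets. With the nets of Komlós, Pach, and Woeginger [16], this gives the ratio $(d+o(1))\ln k$. Taking the better of that bound and the unit-cost greedy bound $\ln(m/k)+O(1)$ gives the second row of Table 1. Varadarajan [25] and Chan et al. [5] handled costs by quasi-uniform sampling, with guarantees up to constant factors. Bringmann et al. [3] studied exact algorithms and showed that VC dimension one is tractable.

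Kumar, Arya, and Ramesh [17] proved $\Omega(\log n)$ hardness for Set Cover on $n$ elements when any two sets share at most one element, using a randomized quasi-polynomial reduction. Guruswami and Sandeep [13] showed that the greedy algorithm has ratio $\frac12\ln n+O(1)$ on these instances for unit costs. Our lower bound shows that their constant is optimal. Dinur et al. [7] proved hardness within any constant below $d-1$ for sets of size $d\ge3$. That bound grows with $d$ but has no logarithmic factor.

Several other ingredients of our proofs are borrowed. Rounding followed by alteration is standard [24]. Mustafa, Dutta, and Ghosh [22] and Kupavskii and Zhivotovskiy [18] built $\varepsilon$-nets by sampling and then repairing the members of a packing, again up to constant factors. The test in our reduction is a random version of Feige's partition system [10], analyzed by list agreement as in Moshkovitz [21]. We combine it with the polynomial designs used by Nisan and Wigderson [23]. Random subsets of the blocks of a design appear in [1], and blowing up a hard instance before sparsifying it at random appears in [12].

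## 2 Problem setup

An instance consists of a finite set $\mathcal Z$ of points with costs $c(z)>0$ and a family $\mathcal F$ of $m$ nonempty subsets of $\mathcal Z$. We write $\mathrm{OPT}$ for the least cost of a hitting set and $k$ for the least number of points in an optimal one. A set $Y$ is *shattered* if every subset of $Y$ equals $R\cap Y$ for some $R\in\mathcal F$. The *VC dimension* is the largest size of a shattered set.

Algorithms are randomized and run in expected polynomial time. An algorithm has *ratio* $\alpha$ if it returns a hitting set of cost at most $\alpha\,\mathrm{OPT}$ with probability at least $2/3$. By Markov's inequality and $O(\alpha)$ repetitions, expected cost $\alpha\,\mathrm{OPT}$ yields ratio $\alpha+1$. We call $\theta\ln m$ the *threshold* if the ratio $\alpha\ln m+O(1)$ is achievable for every $\alpha>\theta$, and for no $\alpha<\theta$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Thresholds in other parameters are defined in the same way.

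A *fractional hitting set* is a vector $x\ge0$ such that $x(R):=\sum_{z\in R}x(z)\ge1$ for all $R\in\mathcal F$. Its cost is $W=\sum_z c(z)x(z)$, and linear programming finds one with $W\le\mathrm{OPT}$.

To *round $x$ at rate $\lambda$*, draw independent counts $N(z)\sim\mathrm{Poisson}(\lambda x(z))$ and select every point with $N(z)\ge1$. The expected cost is at most $\lambda W$. Writing $N(R)=\sum_{z\in R}N(z)$, the usual analysis is

$$
\mathbb P\Big(\bigcup_{R\in\mathcal F}\{N(R)=0\}\Big)\le\sum_{R\in\mathcal F}\mathbb P(N(R)=0)\le me^{-\lambda},\tag{1}
$$

which calls for $\lambda\approx\ln m$. To improve on it we use four known facts. In the last three, $\mathcal F$ has VC dimension at most $d$ and $P$ is a probability measure on $\mathcal Z$.

- **Greedy bound [6].** On at most $m$ sets, the greedy algorithm pays at most $1+\ln m$ times the cost of any fractional hitting set.
- **Sauer–Shelah lemma.** The restriction of $\mathcal F$ to $t$ points has at most $(t+1)^d$ distinct sets.
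- **Packing bound [15].** If $0<\varepsilon\le1$ and $P(R\triangle R')\ge\varepsilon$ for all distinct $R,R'\in\mathcal F$, then $|\mathcal F|\le e(d+1)(2e/\varepsilon)^d$.
- **Relative approximation [14, 19].** There is an absolute constant $C$ such that the following holds for $p,\delta\in(0,1/2]$. Draw $t\ge Cd\ln(1/p)/(\delta^2p)$ independent points from $P$. With probability at least $1-p$, every $R\in\mathcal F$ with $P(R)\ge p$ contains at least $(1-\delta)tP(R)$ of the draws.

## 3 Rounding with similar sets

Bound (1) counts sets separately even when they are nearly equal and tend to be missed together. Following the refined union bound of [20, Section 3], we compare a group $\mathcal G$ of similar sets with a single *anchor* $A$. We ask that the anchor be hit $j$ times. If it is, then a set $R$ can be missed only when all these hits fall in $A\setminus R$. Hence

$$
\mathbb P\Big(\bigcup_{R\in\mathcal G}\{N(R)=0\}\Big)\le\mathbb P(N(A)<j)+\sum_{R\in\mathcal G}\mathbb P\big(N(A\setminus R)\ge j\big).\tag{2}
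$$

The first term is paid once per group. The other terms are very small when $x(A\setminus R)$ is small. This suggests measuring similarity by the fractional solution.

**Definition 1.** A *similarity cover of radius $\rho$* for a family $\mathcal G$ is a subfamily $M\subseteq\mathcal G$ such that every $R\in\mathcal G$ has an anchor $A\in M$ with $x(A\triangle R)\le\rho$.

Covers appear only in the analysis. Given $m$, put $\ell=\ln m$ and

$$
j=\Big\lceil\sqrt{\ell/\ln\ell}\,\Big\rceil,\qquad
\rho=\frac{m^{-2/j}}{10\ell^2},\qquad
\lambda=\Big(1-\frac1d+\frac2j\Big)\ell+(j+4)\ln\ell+13.\tag{3}
$$

The algorithm rounds $x$ at rate $\lambda$ and then runs the greedy algorithm on the sets that were missed. Only an upper bound on $|\mathcal F|$ is needed, so we may increase $m$ to a large absolute constant. We can therefore assume that $\ell\ge3$ and $\lambda\le2\ell$.

**Theorem 2.** *Let $d\ge2$ and $m\ge3$. Let $\mathcal F$ have VC dimension at most $d$ and at most $m$ sets. Given a fractional hitting set of cost $W$, the algorithm returns a hitting set of expected cost at most*

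$$
\Big(\Big(1-\frac1d\Big)\ln m+O\big(\sqrt{\ln m\,\ln\ln m}\big)\Big)W.
$$

*The implied constant is absolute.*

The proof splits the points into cost levels and builds a similarity cover at each level. The next lemma controls the two kinds of events in (2). Both proofs are in Appendix A.

**Lemma 3.** *With the parameters (3), suppose that $x(A)\ge1-1/\ell$ and $x(A\setminus R)\le\rho$. Then*

$$
\mathbb P(N(A)<j)\le\ell^{\,j}e^{4-\lambda}
\qquad\text{and}\qquad
\mathbb P\big(N(A\setminus R)\ge j\big)\le m^{-2}.
$$

To see where $1-1/d$ comes from, take unit costs and ignore factors $m^{o(1)}$. There are at most $\min\{m,W^d\}\le m^{1-1/d}W$ anchors, and a whole group can be hit fractionally at constant cost. After rounding at rate $(1-1/d)\ln m$, the remaining groups therefore cost no more than $W$. The choice of slack is what preserves the leading constant. Since $j\ln\ell=o(\ell)$, asking for $j$ hits is almost free. Yet the dissimilarity is raised to the power $j$, so a radius $\rho=m^{-o(1)}$ suffices for all $m$ sets.

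Making the fractional solution sparse gives a ratio independent of $m$.

**Corollary 4.** *For fixed $d\ge2$, Hitting Set with arbitrary costs and VC dimension at most $d$ has an algorithm with ratio $(d-1+o(1))\ln k$ as $k\to\infty$.*

*Proof.* We try all values of $k$ and keep the cheapest result, treating $k<3$ as $k=3$. For the correct value, the linear program with the added constraint $x(\mathcal Z)\le k$ has a solution of cost $W\le\mathrm{OPT}$.

Apply the relative approximation bound to $P=x/x(\mathcal Z)$, with $p=1/k$, $\delta=1/(2\ln k)$, and $t=O(dk\ln^3k)$. Give each draw the weight $x(\mathcal Z)/((1-\delta)t)$. The resulting vector has expected cost $W/(1-\delta)$, and it is a fractional hitting set with probability at least $1-1/k$. Repeating until it is one gives expected cost at most
$$
\frac{W}{(1-\delta)(1-1/k)}=(1+o(1))W.
$$
Its support has at most $t$ points, and on these $\mathcal F$ has at most $(t+1)^d$ distinct sets. Apply Theorem 2 to this restriction with $m=(t+1)^d$. The claim follows because $(1-1/d)\ln m=(d-1+o(1))\ln k$. ∎

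The greedy algorithm alone does not achieve these ratios. The classical example has sets $\{z_0,z_i\}$ for $1\le i\le m$, with $c(z_i)=1/i$ and $c(z_0)$ slightly above one. Its VC dimension is one, and the greedy algorithm pays $\sum_{i\le m}1/i$.

## 4 Hardness with dissimilar sets

The analysis above is tight when there are about $W^d$ sets and no two are similar. We now construct hard instances of this kind. Any two of their sets share at most $d-1$ points. This forces VC dimension at most $d$, because shattering $d+1$ points requires two distinct sets with $d$ points in common.

**Theorem 5.** *Fix $d\ge2$ and $\gamma\in(0,1)$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no algorithm for Hitting Set has ratio*

$$
(1-\gamma)\Big(1-\frac1d\Big)\ln m+O(1)
\qquad\text{or}\qquad
(1-\gamma)(d-1)\ln k+O(1),
$$

*even on unit-cost instances in which any two sets share at most $d-1$ points.*

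We reduce from Label Cover. An instance consists of finite sets $U,V,\Sigma$ and an explicitly given distribution on triples $(u,v,\pi)$. Here $u\in U$, $v\in V$, and $\pi$ is a partial map from $\Sigma$ to $\Sigma$. Its *value* is the maximum of $\mathbb P(\pi(f(u))=h(v))$ over labelings $f:U\to\Sigma$ and $h:V\to\Sigma$. Dinur and Steurer [8, Corollary 1.4] proved that, for instances of size $s$ with $|\Sigma|\le s$, it is NP-hard to distinguish value $1$ from value at most $(\log s)^{-3}$.

Fix a constant integer $D\ge3$. The reduction has three steps.

**Balancing.** Let $p_u$ be the marginal probability of $u$, and set $\kappa=D|U|$ for the original instance. Replace each $u$ by $\lceil p_u\kappa\rceil$ copies, and let each triple use a uniformly random copy. The value is unchanged, since for fixed $h$ a best label for $u$ is best for each copy. From now on $U$ denotes the new set. It satisfies

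$$
p_u\le1/\kappa\quad\text{for all }u\in U,\qquad |U|\le(1+1/D)\kappa.\tag{4}
$$

**Tests.** Let $\Gamma=U\times\Sigma$. To generate a *test*, draw $v$ from its marginal distribution, and then draw $D$ independent triples $(u_i,v,\pi_i)$ conditioned on $v$. Draw also an independent, uniformly random map $\chi:\Sigma\to\{1,\dots,D\}$. The test is the set

$$
T=\bigcup_{i=1}^D\big\{(u_i,\sigma):\ \pi_i(\sigma)\text{ is defined and }\chi(\pi_i(\sigma))=i\big\}\subseteq\Gamma.
$$

**Separating the tests.** Choose a prime $q\in[Q,2Q]$, where $Q=\max\{s,|\Gamma|\}^D$, and identify $\Gamma$ with a subset of $\mathbb F_q$. The point set is $\mathcal Z=\Gamma\times\mathbb F_q$, so $|\mathcal Z|\le q^{1+1/D}$. For each of the $q^d$ polynomials $g$ over $\mathbb F_q$ of degree less than $d$, draw an independent test $T_g$ and put

$$
R_g=\{(a,g(a)):a\in T_g\}.
$$

The family $\mathcal F$ consists of the sets $R_g$. Distinct polynomials agree in at most $d-1$ places, so any two of these sets share at most $d-1$ points. For fixed $d$ and $D$, the instance has size polynomial in $s$. Define

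$$
K=|U|q,\qquad \Lambda=\frac{D-1}{D+2}\Big(d-1-\frac2D\Big)\ln q.\tag{5}
$$

**Lemma 6.** *If the Label Cover instance has value $1$, then $\mathcal F$ always has a hitting set of size $K$. If it has value at most $(\log s)^{-3}$, then with probability $1-o(1)$ as $s\to\infty$, the family $\mathcal F$ has no hitting set of size at most $\Lambda K$.*

Appendix B proves the lemma and derives Theorem 5. Together with Section 3, this establishes the thresholds in Table 1.

## 5 Set Cover and Dominating Set

In Set Cover we must cover $n$ elements by a cheapest subcollection of a collection $\mathcal C$. This is Hitting Set with the incidence matrix transposed. The points are the members of $\mathcal C$, and each element contributes the set of members that contain it.

**Corollary 7.** *When any two members of $\mathcal C$ share at most one element, Set Cover has threshold $\frac12\ln n$, with or without costs.*

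*Proof.* The condition says that the incidence graph has no four-cycle, and this is preserved by transposition. Apply Theorems 2 and 5 with $d=2$. ∎

VC dimension, in contrast, can grow exponentially under transposition. The resulting loss for Set Cover turns out to be necessary.

**Corollary 8.** *Fix $d\ge2$. For Set Cover in which $\mathcal C$ has VC dimension at most $d$, the ratio $(2^{d+1}-2+o(1))\ln k$ is achievable. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, the ratio $\alpha\ln k+O(1)$ is not achievable for any $\alpha<2^{d-1}-1$.*

*Proof.* The transposed system has VC dimension at most $2^{d+1}-1$ [2], so Corollary 4 gives the upper bound. For the lower bound, transpose the instances of Theorem 5 with parameter $2^{d-1}$. Any two elements then lie together in fewer than $2^{d-1}$ members of $\mathcal C$. If $d+1$ elements were shattered, any two of them would lie together in at least $2^{d-1}$ members. Hence $\mathcal C$ has VC dimension at most $d$. ∎

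**Corollary 9.** *Dominating Set in $n$-vertex graphs of girth at least five has threshold $\frac12\ln n$.*

*Proof.* A dominating set is a hitting set for the closed neighborhoods. In these graphs, if the closed neighborhoods of distinct vertices $u,v$ share two vertices, their intersection is $\{u,v\}$. A shattered triple lies in the closed neighborhood of some $u$, so all three of its pairs would contain $u$. This is impossible. Thus Theorem 2 applies with $d=2$.

For hardness, take the construction of Section 4 with $d=2$. If some $R_g$ is empty, the Label Cover value is below $1$ and we reject. Otherwise, form the incidence graph of $(\mathcal Z,\mathcal F)$. For each $a\in\Gamma$, add a vertex adjacent to all of $\{a\}\times\mathbb F_q$. This graph is bipartite, has no four-cycle, and has $n\le3q^2$ vertices.

A hitting set together with the $|\Gamma|=o(K)$ added vertices is dominating. Conversely, a dominating set yields a hitting set that is no larger: discard the added vertices and replace each vertex $R_g$ by one of its points. Lemma 6 therefore gives a gap of $(1-o(1))\Lambda$. For any $\alpha<1/2$, this exceeds $\alpha\ln n+O(1)$ when $D$ and $s$ are large. ∎

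## 6 Conclusions and future work

VC dimension $d$ removes exactly a $1/d$ fraction of the logarithmic approximation ratio of Hitting Set. The saving comes from treating similar sets together, and families with small pairwise intersections show that no further first-order saving is possible.

Three questions remain. Our reduction is randomized, and we do not know how to obtain the same threshold assuming only $\mathsf P\ne\mathsf{NP}$. Corollary 8 determines the coefficient for Set Cover only up to a constant factor. Finally, our hard instances are not geometric, so they do not determine the threshold for problems such as covering points in the plane by lines.

## References

1. N. Alon, G. Kalai, J. Matoušek, and R. Meshulam. Transversal numbers for hypergraphs arising in geometry. *Adv. Appl. Math.*, 2002.
2. P. Assouad. Densité et dimension. *Ann. Inst. Fourier*, 1983.
3. K. Bringmann, L. Kozma, S. Moran, and N. S. Narayanaswamy. Hitting Set for hypergraphs of low VC-dimension. *ESA*, 2016.
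4. H. Brönnimann and M. T. Goodrich. Almost optimal set covers in finite VC-dimension. *Discrete Comput. Geom.*, 1995.
5. T. M. Chan, E. Grant, J. Könemann, and M. Sharpe. Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. *SODA*, 2012.
6. V. Chvátal. A greedy heuristic for the set-covering problem. *Math. Oper. Res.*, 1979.
7. I. Dinur, V. Guruswami, S. Khot, and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.*, 2005.
8. I. Dinur and D. Steurer. Analytical approach to parallel repetition. *STOC*, 2014. arXiv:1305.1979.
9. G. Even, D. Rawitz, and S. Shahar. Hitting sets when the VC-dimension is small. *Inform. Process. Lett.*, 2005.
10. U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.
11. S. A. Goldman and M. J. Kearns. On the complexity of teaching. *J. Comput. Syst. Sci.*, 1995.
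12. V. Guruswami and E. Lee. Inapproximability of H-transversal/packing. *SIAM J. Discrete Math.*, 2017.
13. V. Guruswami and S. Sandeep. Approximate hypergraph vertex cover and generalized Tuza's conjecture. arXiv preprint, 2020.
14. S. Har-Peled and M. Sharir. Relative (p, ε)-approximations in geometry. *Discrete Comput. Geom.*, 2011.
15. D. Haussler. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*, 1995.
16. J. Komlós, J. Pach, and G. Woeginger. Almost tight bounds for ε-nets. *Discrete Comput. Geom.*, 1992.
17. V. S. A. Kumar, S. Arya, and H. Ramesh. Hardness of set cover with intersection 1. *ICALP*, 2000.
18. A. Kupavskii and N. Zhivotovskiy. When are epsilon-nets small? *J. Comput. Syst. Sci.*, 2020.
19. Y. Li, P. M. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *J. Comput. Syst. Sci.*, 2001.
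20. H. Mania, J. Miller, L. Schmidt, M. Hardt, and B. Recht. Model similarity mitigates test set overuse. *NeurIPS*, 2019. arXiv:1905.12580.
21. D. Moshkovitz. The Projection Games Conjecture and the NP-hardness of ln n-approximating Set-Cover. *Theory Comput.*, 2015.
22. N. H. Mustafa, K. Dutta, and A. Ghosh. A simple proof of optimal epsilon nets. *Combinatorica*, 2018.
23. N. Nisan and A. Wigderson. Hardness vs randomness. *J. Comput. Syst. Sci.*, 1994.
24. A. Srinivasan. New approaches to covering and packing problems. *SODA*, 2001.
25. K. Varadarajan. Weighted geometric set cover via quasi-uniform sampling. *STOC*, 2010.

## A Proofs for Section 3

**Proof of Lemma 3.** The count $N(A)$ is Poisson with mean $\lambda x(A)$. Markov's inequality gives

$$
\mathbb P(N(A)<j)\le\ell^{\,j}\,\mathbb E\,\ell^{-N(A)}
=\ell^{\,j}e^{-\lambda x(A)(1-1/\ell)}
\le\ell^{\,j}e^{-\lambda+2\lambda/\ell}\le\ell^{\,j}e^{4-\lambda},
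$$

where the last step uses $\lambda\le2\ell$. Similarly,

$$
\mathbb P\big(N(A\setminus R)\ge j\big)\le\mathbb E\binom{N(A\setminus R)}{j}\le\frac{(\lambda\rho)^j}{j!}\le m^{-2},
$$

because $\lambda\rho\le m^{-2/j}$. ∎

**Proof of Theorem 2.** We show that the sets missed by the rounding have a fractional hitting set of expected cost at most $(2/m+1/\ell)W$.

*Cost levels.* For $i\ge0$, let $w_i=2^iW/m^2$. Put $Z_0=\{z:c(z)\le w_0\}$. For $i\ge1$, put

$$
Z_i=\{z:w_{i-1}<c(z)\le w_i\},\qquad Z_{\ge i}=\{z:c(z)>w_{i-1}\}.
$$

Since $x$ has cost $W$, we have

$$
x(Z_{\ge i})\le 2W/w_i.\tag{6}
$$

Let $L=\lceil3\log_2m\rceil\le5\ell$ and $\mu=1/(5\ell^2)$. Then $L\mu\le1/\ell$ and $\rho\le\mu/2$. By (6), $x(Z_{\ge L+1})\le1/m$.

Consider a set $R\in\mathcal F$ disjoint from $Z_0$. Some $i\in\{1,\dots,L\}$ satisfies $x(R\cap Z_i)\ge\mu$, since otherwise $x(R)\le1/\ell+1/m<1$. Call the least such $i$ the *level* of $R$. The lower levels contribute at most $L\mu$ to $x(R)$, so

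$$
x(R\cap Z_{\ge i})\ge1-1/\ell,\qquad x(R\cap Z_i)\ge\mu.\tag{7}
$$

*Similarity covers.* Let $\mathcal F_i=\{R\cap Z_{\ge i}:R\text{ has level }i\}$. This family has VC dimension at most $d$. If it is nonempty, choose a maximal subfamily $M_i$ whose distinct members satisfy $x(A\triangle A')>\rho$. By maximality, $M_i$ is a similarity cover of radius $\rho$. Assign to each set $R$ of level $i$ an anchor $A\in M_i$ within distance $\rho$ of $R\cap Z_{\ge i}$. In particular, $x(A\setminus R)\le\rho$.

Apply the packing bound on $Z_{\ge i}$ with the measure $x/x(Z_{\ge i})$. Using (6) and $e(d+1)\le3^d$, we get

$$
|M_i|\le e(d+1)\Big(\frac{2e\,x(Z_{\ge i})}{\rho}\Big)^d\le\Big(\frac{33W}{\rho w_i}\Big)^d.
$$

We also have $|M_i|\le m$. Therefore

$$
|M_i|=|M_i|^{1-1/d}\,|M_i|^{1/d}\le m^{1-1/d}\,\frac{33W}{\rho w_i}.\tag{8}
$$

For $A\in M_i$, define the vector

$$
y_A(z)=\frac{2x(z)\,\mathbf 1\{z\in A\cap Z_i\}}{x(A\cap Z_i)}.
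$$

Its cost is at most $2w_i$. If $R$ is assigned to $A$, then (7) gives $x(A\setminus R)\le\mu/2\le x(A\cap Z_i)/2$. Hence $y_A(R)\ge1$.

*The missed sets.* After rounding, form a fractional hitting set for the missed sets as the sum of three parts.

1. For each set that meets $Z_0$, put weight one on one of its points in $Z_0$. This costs at most $mw_0=W/m$.

2. For each $i$ and each $A\in M_i$ with $N(A)<j$, add $y_A$. Every anchor has $x(A)\ge1-1/\ell$ by (7). By Lemma 3 and (8), the expected cost is at most
$$
\sum_{i=1}^L2w_i|M_i|\,\ell^{\,j}e^{4-\lambda}
\le3300\,e^4\,\ell^{\,j+3}\,m^{1-1/d+2/j}\,e^{-\lambda}W\le\frac W\ell.
$$
The last step uses (3) and $3300e^4<e^{13}$.

3. Every other missed set $R$ has an anchor $A$ with $N(A)\ge j$, and so $N(A\setminus R)\ge j$. Put weight one on the cheapest point of $R$. That point costs at most $W$, because $x(R)\ge1$. By Lemma 3, the expected cost of this part is at most $m\cdot m^{-2}W=W/m$.

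By the greedy bound, the second stage of the algorithm has expected cost at most $(1+\ell)(2/m+1/\ell)W\le2W$. The total expected cost is thus at most $(\lambda+2)W$. Finally, (3) gives $\lambda=(1-1/d)\ell+O(\sqrt{\ell\ln\ell})$. ∎

## B Proofs for Section 4

**Proof of Lemma 6.** Suppose first that labelings $f,h$ attain value $1$. In any test, the index $i=\chi(h(v))$ satisfies $\chi(\pi_i(f(u_i)))=i$, so the test contains $(u_i,f(u_i))$. Hence
$$
\{(u,f(u)):u\in U\}\times\mathbb F_q
$$
meets every $R_g$. It has $K$ points.

Now suppose that the value is at most $(\log s)^{-3}$. Fix $H\subseteq\mathcal Z$ with $|H|\le\Lambda K$. For a polynomial $g$ and a vertex $u\in U$, define the list

$$
H_g(u)=\{\sigma\in\Sigma:\ (a,g(a))\in H\text{ for }a=(u,\sigma)\}.
$$

Write $\pi(H_g(u))$ for the image of this list under the partial map $\pi$. In terms of the random choices that define $T_g$,

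$$
R_g\cap H=\emptyset
\quad\Longleftrightarrow\quad
\chi(\beta)\ne i\ \text{ for all }i\text{ and all }\beta\in\pi_i(H_g(u_i)).\tag{9}
$$

We bound the probability of this event from below for a uniformly random $g$ and an independent test. Put $r=(D+2)\Lambda$, and note that $r=O(\log s)$.

*The lists are often short.* For each $a\in\Gamma$, the value $g(a)$ is uniform in $\mathbb F_q$. Thus
$$
\mathbb E\sum_{u\in U}|H_g(u)|=|H|/q\le\Lambda|U|.
$$
Let $Y=\sum_{i=1}^D|H_g(u_i)|$. By (4), $\mathbb EY\le D\Lambda|U|/\kappa\le(D+1)\Lambda$. Markov's inequality gives

$$
\mathbb P(Y\le r)\ge\frac1{D+2}.\tag{10}
$$

*Short lists rarely agree.* Fix $g$ and two indices $i\ne i'$. Let $\xi$ be the probability that both $H_g(u_i)$ and $H_g(u_{i'})$ have size at most $r$ and that their images under $\pi_i$ and $\pi_{i'}$ intersect.

Construct random labelings as follows. For each $u$, choose $f(u)$ uniformly from $H_g(u)$. Independently, for each $v$, draw a triple $(u',v,\pi')$ conditioned on $v$, choose a fresh uniform $\sigma'\in H_g(u')$, and set $h(v)=\pi'(\sigma')$. Use an arbitrary label whenever a list is empty or the map is undefined.

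Now draw a triple $(u,v,\pi)$ to evaluate these labelings. Given $v$, it is independent of the triple that defined $h(v)$ and has the same distribution. So with probability $\xi$, the two lists have size at most $r$ and their images intersect. In that event, $\pi(f(u))=h(v)$ holds with conditional probability at least $r^{-2}$. The expected value of the labelings is therefore at least $\xi/r^2$, which implies

$$
\xi\le r^2(\log s)^{-3}.\tag{11}
$$

*Disjoint short lists can be avoided.* Let $\mathcal E$ be the event that $Y\le r$ and that the $D$ images $\pi_i(H_g(u_i))$ are pairwise disjoint. By (10) and (11), for large $s$,

$$
\mathbb P(\mathcal E)\ge\frac1{D+2}-\frac{D^2r^2}{(\log s)^3}\ge\frac1{2D}.
$$

The event $\mathcal E$ does not depend on $\chi$. When it holds, condition (9) forbids one value of $\chi(\beta)$ for each of at most $r$ distinct labels $\beta$. By (5), the conditional probability of (9) is then at least

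$$
(1-1/D)^r\ge e^{-r/(D-1)}=q^{-(d-1-2/D)}.
$$

Multiplying by the number $q^d$ of polynomials, we obtain, for large $s$ and uniformly in $H$,

$$
\sum_g\mathbb P(R_g\cap H=\emptyset)\ge\frac{q^{1+2/D}}{2D}\ge q^{1+1/D}\ge|\mathcal Z|.
$$

The tests $T_g$ are independent, so $H$ meets every $R_g$ with probability at most $e^{-|\mathcal Z|}$. There are at most $2^{|\mathcal Z|}$ choices of $H$. Hence a hitting set of size at most $\Lambda K$ exists with probability at most $(2/e)^{|\mathcal Z|}=o(1)$. ∎

**Proof of Theorem 5.** Suppose that an algorithm has one of the two stated ratios. Choose $D$ so large that

$$
\frac{D-1}{D+2}\Big(d-1-\frac2D\Big)>(1-\gamma)\Big(1+\frac1D\Big)(d-1).
$$

Given a Label Cover instance, construct $\mathcal F$ and reject if some $R_g$ is empty. Otherwise run the algorithm, and accept exactly when it returns a hitting set of size at most $\Lambda K$.

If the value is $1$, then Lemma 6 shows that no set is empty and that $k=\mathrm{OPT}\le K\le q^{1+1/D}$. We also have $m\le q^d$. Both ratios are therefore at most

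$$
(1-\gamma)(1+1/D)(d-1)\ln q+O(1),
$$

which is at most $\Lambda$ for large $s$. We thus accept with probability at least $2/3$. If the value is at most $(\log s)^{-3}$, then Lemma 6 shows that we accept with probability $o(1)$. This decides an NP-hard promise problem in randomized polynomial time, so $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎
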